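\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof for Self-Play under Adaptivity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Qiao and Wang that a two-player zero-sum Markov game can be learned with regret $\widetilde O(\sqrt{H^3S^2ABK})$ in $O(H+\log\log K)$ batches. Here $H$ is the horizon, and $S$, $A$, $B$, $K$ count the states, the two players' actions and the episodes. Every batch follows the same rule: keep the policies that are maximin for some plausible model, and play an optimal design for the entrywise minimum of the plausible models. The analysis consists of three short lemmas about square roots of transition probabilities. It needs no absorbing game, count threshold, multiplicative accuracy or variance calculation, and it gives a smaller lower-order term. The same tools prove the theorem for the original algorithm, and show that its auxiliary exploration batches can be dropped.
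\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns self-play when changing the deployed policy is expensive. The learner must split its $K$ episodes into a few batches in advance, and may revise its policy only between batches. For two-player zero-sum Markov games, \citet[Theorem 4.1]{qw} proved that $O(H+\log\log K)$ batches suffice for regret $\widetilde O(\sqrt{H^3S^2ABK})$. As their Lemma F.5 makes precise, the bound carries a lower-order term $\widetilde O(H^5S^3A^2B^2K^{1/4})$, which is absorbed when $K$ is large.

The difficulty is that exploration has to be planned without knowing where policies go. The existing proof labels each transition as frequent or infrequent, sends the infrequent ones to an absorbing state, and learns the others within a factor $1\pm1/H$. It uses two exploration routines, and an auxiliary policy that maintains this accuracy. Values are then compared through the simulation lemma, Bernstein's inequality and the law of total variance. Apart from technical tools, this takes nineteen lemmas, four of which are imported from \citet{qymw}.

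\begin{question}
Can the same guarantee be proved without classifying transitions and without estimating them to multiplicative accuracy?
\end{question}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \citet{qw} & Theorem \ref{thm:main}\\
\hline
Batch complexity & $O(H+\log\log K)$ & $O(H+\log\log K)$\\
Leading regret term & $\sqrt{H^3S^2ABK}$ & $\sqrt{H^3S^2ABK}$\\
Lower-order term & $H^5S^3A^2B^2K^{1/4}$ & $H^5S^2ABK^{1/4}$\\
Absorbed once $K$ exceeds & $H^{14}S^8A^6B^6$ & $H^{14}S^4A^2B^2$\\
\hline
Exploration & crude, fine and auxiliary & one rule\\
Unknown visitation probabilities & absorbing game, $1\pm1/H$ accuracy & a telescoping sum\\
Value error & simulation lemma, total variance & a one-step inequality\\
\hline
\end{tabular}
\caption{The two results and their proofs. Logarithmic factors are omitted from the regret terms and the conditions on $K$.}\label{tab}
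\end{table}

\noindent\textbf{Our contributions.} We show that it can (see Table \ref{tab}).
\begin{itemize}
\item We prove the regret and batch bounds for a single-loop algorithm (Theorem \ref{thm:main}). The algorithm plans with a lower bound on the transition kernel, so the visitation probabilities it plans for are never overestimates. A telescoping sum shows that $H$ batches bring this lower bound close to the truth in Hellinger distance. Only the \emph{square} of that distance enters the value error, which makes it a lower-order term.
\item As a supplement, we prove the theorem for the unmodified algorithm of \citet{qw} (Theorem \ref{thm:orig}). The proof of Theorem \ref{thm:main} does not depend on this part.
\end{itemize}
Beyond the basic theory of Markov games, the only result we quote is Chernoff's bound for a binomial variable.

\noindent\textbf{Related work.} Batched policy elimination for MDPs is due to \citet{qymw} and \citet{zjzj}. From them and from \citet{qw} we keep the overall plan, including two warm-up rounds of $H$ batches each. The stage lengths come from \citet{cds}. Our design is that of \citet[Lemma 1]{zjzj}, who also use nested confidence sets of models, and we reprove its existence by the argument of \citet{kw}. Keeping the optimal policies of the surviving models follows \citet{adkls}. Lower bounds on visitation probabilities are familiar from adversarial MDPs \citep{lwl}. The square-root form of the binomial tail bound is due to \citet{okamoto}.

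Hellinger distance between trajectory laws is an established tool in reinforcement learning \citep{fkqr}. \citet{qhs} and \citet{hqs} combine it with layerwise exploration of MDPs, using thresholded ``trusted'' transitions and $O(H\log\log K)$ batches. \citet{mzhang} uses substochastic kernels and a Hellinger comparison of trajectory laws for adversarial MDPs. The case $Q=P$ of our Lemma \ref{lem:value} is known up to the constant. It follows from the bounds of \citet{kls}, and also from the approximate chain rule of \citet{jayram} and \citet{fhqr}. What we add is the weighted form of that inequality, with a direct proof, and the telescoping across batches in Lemma \ref{lem:tele}.

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Notations.} Let $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. We read $0/0$ as $0$. Fix $K\ge4$ and a failure probability $\delta\in(0,1)$, and put
\[
\iota=\log(2HSABK/\delta),\qquad \beta=\sqrt{2\iota},\qquad \Gamma=9\beta^2HS^2AB,\qquad K_0=\lceil\log_2\log_2K\rceil+1.
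\]

\noindent\textbf{Markov games.} We write $x=(h,s,a,b)$ for a step $h\in[H]$, a state and a pair of actions, and call $h$ the \emph{layer} of $x$. There are $HSAB$ such tuples. As in \citet{qw}, the rewards $r(x)\in[0,1]$ are known, the initial state $s_1$ is fixed, and the transition probabilities $P(s'|x)$ are unknown. An episode produces a trajectory $(x_1,\dots,x_H,s_{H+1})$ with $x_h=(h,s_h,a_h,b_h)$ and $s_{h+1}\sim P(\cdot|x_h)$.

A \emph{subkernel} is an array $Q(s'|x)\ge0$ with $\sum_{s'}Q(s'|x)\le1$ for each $x$. It is a \emph{model} if all these sums equal $1$. Inequalities between subkernels are entrywise.

\noindent\textbf{Policies and values.} A \emph{pair} $\pi=(\mu,\nu)$ consists of randomized Markov policies for the max-player and the min-player. Its expected total reward in a model $M$ is $V^\pi(M)$. Let
\[
V^{\mu,\dagger}(M)=\min_\nu V^{\mu,\nu}(M),\qquad V^\star(M)=\max_\mu V^{\mu,\dagger}(M).
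\]
Neither quantity changes if the optimization ranges over history-dependent policies, and $V^\star(M)$ is the Nash value \citep{fv}. A policy attaining the maximum is \emph{maximin} for $M$. Fix a maximin policy $\mu^\star$ for $P$.

A \emph{mixture} $\rho$ is a finitely supported distribution on pairs. To run it, we draw a fresh pair for each episode.

\noindent\textbf{Visitation weights.} Give each path from $s_1$ to $x$ the product of its action probabilities under $\pi$ and its transition entries under a subkernel $Q$. Let $d_Q^\pi(x)$ be the sum of these products, and let $d^\rho_Q=\E_{\pi\sim\rho}d^\pi_Q$. These weights are nondecreasing in $Q$. When $Q$ is a model, they are the probabilities of visiting $x$.

\noindent\textbf{Regret and batches.} The \emph{gap} of $\mu$ is $V^\star(P)-V^{\mu,\dagger}(P)$, and $\mathrm{Regret}(K)$ is the sum of the gaps of the max-player's policies over the $K$ episodes. We will bound the gap of every component of each mixture that is run. This also bounds the gap of the mixture viewed as one non-Markov policy, since its worst-case value is at least the average of the worst-case values of its components.

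\begin{definition}
An algorithm has batch complexity $m$ if it fixes lengths $n_1+\dots+n_m=K$ in advance and, in batch $t$, runs for $n_t$ episodes a single mixture chosen from the data of the earlier batches.
\end{definition}

\section{Main algorithm}\label{sec:alg}

\noindent\textbf{Schedule.} Let $T^{(k)}=K^{1-2^{-k}}$. Stage $k=1,2,\dots$ ends with a \emph{long} batch of $\lceil T^{(k)}\rceil$ episodes. In stages $1$ and $2$, this is preceded by $H$ \emph{short} batches of $\lceil T^{(k)}/H\rceil$ episodes each. Later stages have no other batch. The schedule is cut off after $K$ episodes, and $n_1,n_2,\dots$ are the resulting batch lengths.

\noindent\textbf{Confidence test.} Let $N(x)$ and $N(x,s')$ count the visits to $x$ and the transitions from $x$ to $s'$ within one batch. A subkernel $M$ \emph{passes the test} of that batch if
\begin{equation}\label{eq:test}
\Bigl|\sqrt{N(x,s')}-\sqrt{N(x)M(s'|x)}\Bigr|\le\beta\qquad\text{for all }x,s'.
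\end{equation}

\begin{algorithm}[ht]
\caption{Elimination with a lower kernel}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cM_1\leftarrow$ the set of all models.
\FOR{each batch $t=1,2,\dots$}
\STATE $\Pi_t\leftarrow\{(\mu,\nu):\mu\text{ is maximin for some }M\in\cM_t,\ \nu\text{ is any Markov policy}\}$.
\STATE $Q_t(s'|x)\leftarrow\min_{M\in\cM_t}M(s'|x)$ for all $x,s'$.
\STATE Choose a mixture $\rho_t$ on $\Pi_t$ such that $\sum_x d^\pi_{Q_t}(x)/d^{\rho_t}_{Q_t}(x)\le HSAB$ for all $\pi\in\Pi_t$.
\STATE Run $\rho_t$ for $n_t$ episodes.
\STATE $\cM_{t+1}\leftarrow$ the models in $\cM_t$ that pass the test of this batch (or $\cM_t$, if none does).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $\cM_t$ is nonempty and compact. So is $\Pi_t$, because $V^\star(M)-V^{\mu,\dagger}(M)$ is continuous in $(\mu,M)$. Hence $\rho_t$ exists by Lemma \ref{lem:design}. As $t$ grows, $\cM_t$ and $\Pi_t$ shrink and the subkernel $Q_t$ increases.

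\section{Main results}\label{sec:results}

\begin{theorem}[Regret and batch complexity]\label{thm:main}
Algorithm \ref{alg:main} has batch complexity at most $2H+K_0=O(H+\log\log K)$. With probability at least $1-\delta$,
\[
\mathrm{Regret}(K)=O\Bigl(\bigl(\sqrt{H^3S^2ABK\iota}+H^5S^2AB\,\iota K^{1/4}\bigr)\log\log K\Bigr).
\]
In particular, for $K\ge H^{14}S^4A^2B^2$ the regret is $\widetilde O(\sqrt{H^2S^2ABT})$, where $T=HK$.
\end{theorem}

Section \ref{sec:overview} states the three lemmas behind the theorem. The complete proof is in Appendices \ref{app:lemmas} and \ref{app:main}, and two standard facts are proved in Appendix \ref{app:tech}.

\noindent\textbf{Strength of the bound.} The leading term agrees with the one in the proof of \citet[Lemma F.5]{qw}, logarithms included. The second term is smaller than theirs by a factor $SAB$. Their guarantee therefore follows in the whole range $K\ge\widetilde\Omega(H^{14}S^8A^6B^6)$ for which they prove it.

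\noindent\textbf{Computational efficiency.} Like the original, Algorithm \ref{alg:main} optimizes over a set of surviving policies. We do not claim that it runs in polynomial time.

\section{Some discussions}\label{sec:dis}

\subsection{Application to the original algorithm}

\citet{qw} state their theorem for a particular algorithm, which we recall in Appendix \ref{app:orig}. It has three constants: $C_1$ in the count threshold, $C$ in the elimination radius, and $C_2$ (their $N$) in the length of the auxiliary batches.

\begin{theorem}\label{thm:orig}
Fix $C_1\ge32$, $C\ge48C_1$ and $C_2\ge0$. Algorithm 1 of \citet{qw} has batch complexity at most $2H+2K_0$. With probability at least $1-\delta$, its regret is
\[
O\Bigl(\bigl(\sqrt{H^3S^2ABK\iota}+H^5S^3A^2B^2\iota K^{1/4}\bigr)\log\log K\Bigr).
\]
\end{theorem}

This is their bound. Since $C_2=0$ is allowed, the auxiliary batches are unnecessary.

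\subsection{Extension to the reward-free case}

The lemmas of Section \ref{sec:overview} hold for any schedule. Run Algorithm \ref{alg:main} with $r=0$, so that no policy is eliminated, on $H$ batches of length $\lceil n/H\rceil$ and then one of length $n$. By the three lemmas, any $M\in\cM_{H+2}$ evaluates all pairs under all reward functions within $4H\sqrt{\Gamma/n}+2H^4\Gamma/n$. Solving $M$ thus gives an $\epsilon$-approximate Nash pair for every reward function, after $H+1$ batches and $\widetilde O(H^3S^2AB/\epsilon^2+H^5S^2AB/\epsilon)$ episodes. This recovers the guarantee of \citet[Theorem 5.2]{qw}, again with a smaller second term.

\section{Proof overview}\label{sec:overview}

\noindent\textbf{The good event.} Let $\mathcal E$ be the event that, in every batch, $P$ passes the test \eqref{eq:test} and
\begin{equation}\label{eq:count}
\sqrt{n\,d_P^\rho(x)}\le\sqrt{N(x)}+\beta\qquad\text{for all }x,
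\end{equation}
where $n$ and $\rho$ are the length and the mixture of that batch. It has probability at least $1-\delta$ (Appendix \ref{app:lemmas}). On $\mathcal E$ we have $P\in\cM_t$ for all $t$, so
\[
Q_1\le Q_2\le\dots\le P.
\]

\noindent\textbf{What one batch achieves.} For subkernels $Q$ and $M$, define
\[
D_M(x)=\sum_{s'}\Bigl(\sqrt{M(s'|x)}-\sqrt{P(s'|x)}\Bigr)^2,\qquad L^\pi(Q,M)=\sum_xd_Q^\pi(x)D_M(x).
\]
Thus $L^\pi(Q,M)$ is the squared Hellinger error of the rows of $M$, weighted by the visits that $Q$ predicts.

\begin{lemma}\label{lem:batch}
On $\mathcal E$, if $\pi\in\Pi_t$ and $M\in\cM_{t+1}\cup\{Q_{t+1}\}$, then $L^\pi(Q_t,M)\le\Gamma/n_t$.
\end{lemma}

\noindent\textbf{What $H$ batches achieve.} Given a pair $\pi$, let $\E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm for one trajectory of $\pi$ in the true model $P$, with all subkernels held fixed. Define
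\[
\xi_h^Q=\sqrt{\frac{Q(s_{h+1}|x_h)}{P(s_{h+1}|x_h)}},\qquad Z_h^Q=\xi_1^Q\cdots\xi_h^Q\quad(Z_0^Q=1),\qquad \Delta^\pi(Q)=\|1-Z_H^Q\|.
\]
For $Q\le P$, the number $\Delta^\pi(Q)$ is the Hellinger distance between the trajectory weights under $Q$ and under $P$. It decreases as $Q$ increases towards $P$.

\begin{lemma}\label{lem:tele}
On $\mathcal E$, if $\pi\in\Pi_{t+H}$, then $\Delta^\pi(Q_{t+H})\le\sum_{u=t}^{t+H-1}\sqrt{\Gamma/n_u}$.
\end{lemma}

\noindent\textbf{From these errors to values.} The last lemma does not involve the data or the algorithm.

\begin{lemma}\label{lem:value}
Let $\pi$ be a pair, $M$ a model and $Q\le P$ a subkernel. The total variation distance between the trajectory laws of $\pi$ in $M$ and in $P$ is at most
\[
4\sqrt{L^\pi(Q,M)}+2\Delta^\pi(Q)^2.
\]
\end{lemma}

\noindent\textbf{Combining the lemmas.} The short batches make $\Delta^2$ of order $K^{-1/2}$ in stage $1$ and of order $K^{-3/4}$ from stage $2$ on. This contributes only order $K^{1/4}$ to the regret of each subsequent stage. The long batch of stage $k$ makes $L\le\Gamma/T^{(k)}$, which contributes $O(H\sqrt{\Gamma K})$ to the regret of stage $k+1$.

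\section{Conclusion}

One design rule, applied to a lower bound on the transition kernel, gives the regret and batch guarantees of \citet{qw}, and its analysis takes three short lemmas. The argument does not improve the dependence of the leading term on $S$, $A$ and $B$, and it leaves the question of an efficient implementation open.

\appendix

\section{Proof of the lemmas in Section \ref{sec:overview}}\label{app:lemmas}

We first check that $\Pr(\mathcal E)\ge1-\delta$. Given the earlier batches, the episodes of a batch are independent, and each visits $x$ at most once. So $N(x)$ is $\mathrm{Bin}(n,d_P^\rho(x))$, and given $N(x)$, the count $N(x,s')$ is $\mathrm{Bin}(N(x),P(s'|x))$. There are at most $K$ batches. By Lemma \ref{lem:sqrt} and a union bound, $\mathcal E$ fails with probability at most $K\cdot HSAB(S+1)\cdot2e^{-2\iota}\le\delta$.

\begin{proof}[Proof of Lemma \ref{lem:batch}]
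The subkernel $M$ passes the test of batch $t$. For $M=Q_{t+1}$ this holds because the test is entrywise and each entry of $Q_{t+1}$ is attained by a member of $\cM_{t+1}$.

Write $n=n_t$, $\rho=\rho_t$ and $w=|\sqrt{M(s'|x)}-\sqrt{P(s'|x)}|\le1$. Both $M$ and $P$ pass the test, so $w\sqrt{N(x)}\le2\beta$. Multiplying \eqref{eq:count} by $w$ gives $w\sqrt{n\,d^\rho_P(x)}\le3\beta$. Square and sum over $s'$:
\begin{equation}\label{eq:row}
n\,d_P^\rho(x)\,D_M(x)\le9\beta^2S.
\end{equation}
Since $d_P^\rho\ge d_{Q_t}^\rho$, the choice of $\rho$ yields
\[
L^\pi(Q_t,M)\le\frac{9\beta^2S}{n}\sum_x\frac{d^\pi_{Q_t}(x)}{d^\rho_{Q_t}(x)}\le\frac\Gamma n.\qedhere
\]
\end{proof}

The next two proofs share one observation. If $Q\le P$, multiplying the probability of a path to $x_h$ by $(Z_{h-1}^Q)^2$ gives its weight under $Q$. Therefore
\begin{equation}\label{eq:change}
L^\pi(Q,M)=\sum_{h=1}^H\E\bigl[(Z^Q_{h-1})^2D_M(x_h)\bigr].
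\end{equation}
We write $\E_h$ for expectation given $x_1,\dots,x_h$. These tuples determine $Z_{h-1}^Q$ and $Z_{h-1}^M$.

\begin{proof}[Proof of Lemma \ref{lem:tele}]
We charge step $h$ to batch $t+h-1$. Put $\zeta_h=\xi_h^{Q_{t+h}}\in[0,1]$. Since the subkernels $Q_u$ increase with $u$,
\[
0\le1-Z_H^{Q_{t+H}}\le1-\zeta_1\cdots\zeta_H=\sum_{h=1}^H\zeta_1\cdots\zeta_{h-1}(1-\zeta_h)\le\sum_{h=1}^HZ_{h-1}^{Q_{t+h-1}}(1-\zeta_h).
\]
By definition, $\E_h(1-\zeta_h)^2\le D_{Q_{t+h}}(x_h)$. So by \eqref{eq:change} and Lemma \ref{lem:batch}, the $h$-th term of the last sum has squared norm at most $L^\pi(Q_{t+h-1},Q_{t+h})\le\Gamma/n_{t+h-1}$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
Put $U_h=(1-Z_h^M)_+$ and $Y_h=Z_h^Q$. The likelihood ratio of the two laws is $(Z_H^M)^2$, so their total variation distance is $\E\bigl(1-(Z_H^M)^2\bigr)_+\le2\,\E U_H$.

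Because $M$ and $P$ are models, $\E_h\xi_h^M=1-D_M(x_h)/2$ and $\E_h(\xi_h^M)^2\le1$. Let $z=\min\{1,Z_{h-1}^M\}$. Then $U_{h-1}=1-z$ and $U_h\le|1-z\xi_h^M|$, so
\[
\E_hU_h^2\le1-2z\bigl(1-D_M(x_h)/2\bigr)+z^2=(1-z)^2+zD_M(x_h)\le U_{h-1}^2+D_M(x_h).
\]
Multiply by $Y_{h-1}^2$, which is at least $Y_h^2$, and take expectations:
\[
\E[Y_h^2U_h^2]\le\E[Y_{h-1}^2U_{h-1}^2]+\E[Y_{h-1}^2D_M(x_h)].
\]
Summing over $h$, with $U_0=0$ and \eqref{eq:change}, gives $\|Y_HU_H\|^2\le L^\pi(Q,M)$. Finally, $1\le2Y_H+(1-Y_H)^2$ and $0\le U_H\le1$, so
\[
\E U_H\le2\,\E[Y_HU_H]+\E(1-Y_H)^2\le2\sqrt{L^\pi(Q,M)}+\Delta^\pi(Q)^2.\qedhere
\]
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k\ge\log_2\log_2K$ we have $T^{(k)}\ge K/2$. So there are at most $K_0$ stages and at most $2H+K_0$ batches.

Assume $\mathcal E$. Let $t$ be the long batch of a stage $k$ other than the last, let $j=\min\{k,2\}$, and let $\pi\in\Pi_t$. The $H$ short batches of stage $j$ precede batch $t$. Lemma \ref{lem:tele} and the monotonicity of $\Delta^\pi$ therefore give $\Delta^\pi(Q_t)^2\le H^3\Gamma/T^{(j)}$. Total rewards lie in $[0,H]$, so Lemmas \ref{lem:batch} and \ref{lem:value} show that every $M\in\cM_{t+1}$ satisfies
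\[
|V^\pi(M)-V^\pi(P)|\le\epsilon_k:=4H\sqrt{\Gamma/T^{(k)}}+2H^4\Gamma/T^{(j)}.
\]
Any $\mu$ played in stage $k+1$ is maximin for some $M\in\cM_{t+1}$. For every $\nu$, both $(\mu,\nu)$ and $(\mu^\star,\nu)$ lie in $\Pi_t$. Hence
\[
V^{\mu,\dagger}(P)\ge V^{\mu,\dagger}(M)-\epsilon_k\ge V^{\mu^\star,\dagger}(M)-\epsilon_k\ge V^\star(P)-2\epsilon_k.
\]

If $K<H^2$, the regret is at most $H^3$ and there is nothing to prove. Otherwise each stage $k$ has at most $2T^{(k)}+H+1\le4T^{(k)}$ episodes. Thus stage $1$ costs at most $4H\sqrt K$, and stage $k+1$ costs at most $8T^{(k+1)}\epsilon_k$. The schedule satisfies
\begin{equation}\label{eq:grid}
T^{(k+1)}/\sqrt{T^{(k)}}=\sqrt K,\qquad T^{(k+1)}/T^{(\min\{k,2\})}\le K^{1/4}.
\end{equation}
Therefore $\mathrm{Regret}(K)\le K_0\bigl(32H\sqrt{\Gamma K}+16H^4\Gamma K^{1/4}\bigr)$. Substituting $\Gamma=18HS^2AB\iota$ proves the theorem.
\end{proof}

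\section{Proof for the original algorithm}\label{app:orig}

We first restate Algorithm 1 of \citet{qw} in our notation. As they do, we ignore the rounding of batch lengths. The last stage is shortened to fit the budget of $K$ episodes. Let $\Pi_A^1$ and $\Pi_B$ contain all Markov policies of the two players. In stage $k$, write $\Pi^k=\Pi_A^k\times\Pi_B$ and $j=\min\{k,2\}$.

\begin{description}
\item[Crude exploration (only for $k\le2$).] This step builds a new set $\cF$ of transitions and a new subkernel $P^{int}$, one layer at a time. For each $x$ in layer $h$, choose $\pi_x\in\Pi^k$ maximizing $d^\pi_{P^{int}}(x)$, which depends only on the earlier layers. Run the uniform mixture $\sigma_h$ of these $SAB$ pairs for $T^{(k)}/H$ episodes. For $x$ in layer $h$, if $N(x,s')\le C_1H^2\iota$, put $(x,s')$ in $\cF$ and set $P^{int}(s'|x)=0$. Otherwise set $P^{int}(s'|x)=N(x,s')/N(x)$.
\item[Fine exploration.] Take $\cF$, $P^{int}$ and the $\sigma_h$ from stage $j$. For $T^{(k)}$ episodes, run a mixture $\rho$ on $\Pi^k$ that minimizes $\sup_{\pi\in\Pi^k}\sum_xd^\pi_{P^{int}}(x)/d^\rho_{P^{int}}(x)$. Then run the average of the $\sigma_h$ for an auxiliary batch of $C_2T^{(j)}$ episodes. Let $M$ be the empirical model of these two batches pooled, with arbitrary rows at unvisited tuples. Obtain $\widehat P$ from $M$ by redirecting the transitions in $\cF$ to an absorbing state without reward.
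\item[Elimination.] Let $\Pi_A^{k+1}$ contain those $\mu\in\Pi_A^k$ for which $V^{\mu,\dagger}(\widehat P)$ is within $2C\eta_k$ of its maximum over $\Pi_A^k$, where
\[
\eta_k=\sqrt{H^3S^2AB\iota/T^{(k)}}+H^5S^3A^2B^2\iota/T^{(j)}.
\]
\end{description}

\begin{proof}[Proof of Theorem \ref{thm:orig}]
There are at most $K_0$ stages, which gives the batch bound. As in Appendix \ref{app:lemmas}, with probability at least $1-\delta$ the model $P$ satisfies \eqref{eq:test} and \eqref{eq:count} for each crude batch and each pooled data set. In the pooled case, $n$ and $\rho$ refer to the first of the two batches, since pooling only increases $N(x)$. Assume this event.

Fix a stage $k$ other than the last, and $\pi\in\Pi^k$. We apply Lemma \ref{lem:value} with $Q$ equal to $0$ on $\cF$ and to $P$ elsewhere. Off $\cF$, dividing \eqref{eq:test} by $\sqrt{N(x,s')}$ gives $|1-\sqrt{Q/P^{int}}|\le1/(4H)$. Multiplying along paths, we get for all pairs and mixtures
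\begin{equation}\label{eq:two}
\tfrac12d_{P^{int}}\le d_Q\le2d_{P^{int}}.
\end{equation}

\emph{The term $L$.} Lemma \ref{lem:design}, \eqref{eq:two} and $Q\le P$ give $\sum_xd_Q^\pi(x)/d_P^\rho(x)\le4HSAB$. The empirical model $M$ passes the test of its own data, so it satisfies \eqref{eq:row}. Thus $L^\pi(Q,M)\le4\Gamma/T^{(k)}$.

\emph{The term $\Delta$.} Here $1-Z_H^Q$ is the indicator that the trajectory uses a transition in $\cF$. Splitting according to the first such transition gives $\Delta^\pi(Q)^2=\sum_{(x,s')\in\cF}d_Q^\pi(x)P(s'|x)$. Let $(x,s')\in\cF$ with $x$ in layer $h$. By \eqref{eq:two} and the choice of $\pi_x$,
\[
d_Q^\pi(x)\le4d_Q^{\pi_x}(x)\le4SAB\,d_P^{\sigma_h}(x).
\]
By \eqref{eq:count} and \eqref{eq:test} for the batch that ran $\sigma_h$,
\[
\sqrt{(T^{(j)}/H)\,d_P^{\sigma_h}(x)P(s'|x)}\le\sqrt{N(x,s')}+2\beta\le2\sqrt{C_1H^2\iota}.
\]
As $|\cF|\le HS^2AB$, we obtain $\Delta^\pi(Q)^2\le16C_1H^4S^3A^2B^2\iota/T^{(j)}$.

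\emph{The regret.} Consider the reward collected before the trajectory first makes a transition in $\cF$. Its mean in $M$ is $V^\pi(\widehat P)$, and its mean in $P$ is within $H\Delta^\pi(Q)^2$ of $V^\pi(P)$. By Lemma \ref{lem:value},
\[
|V^\pi(\widehat P)-V^\pi(P)|\le4H\sqrt{L^\pi(Q,M)}+3H\Delta^\pi(Q)^2\le C\eta_k.
\]
Hence $|V^{\mu,\dagger}(\widehat P)-V^{\mu,\dagger}(P)|\le C\eta_k$ for all $\mu\in\Pi_A^k$. By induction on $k$, the policy $\mu^\star$ survives and every policy in $\Pi_A^{k+1}$ has gap at most $4C\eta_k$. Stage $1$ costs $O(H\sqrt K)$. Stage $k+1$ costs $O(T^{(k+1)}\eta_k+T^{(2)}\eta_1)$, where the second term accounts for the auxiliary batch, whose pairs lie in $\Pi^2$. Applying \eqref{eq:grid} and summing over the stages completes the proof.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[\citealp{okamoto}]\label{lem:sqrt}
If $X\sim\mathrm{Bin}(n,p)$ and $\beta>0$, then $\Pr\bigl(|\sqrt X-\sqrt{np}|>\beta\bigr)\le2e^{-\beta^2}$.
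\end{lemma}

\begin{proof}
We may assume $n\ge1$ and $0<p<1$. For $q\in[0,1]$, let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. By \citet{chernoff}, $e^{-n\,\mathrm{kl}(q,p)}$ bounds $\Pr(X\ge nq)$ when $q\ge p$, and $\Pr(X\le nq)$ when $q\le p$. The inequality $\log u\le2(\sqrt u-1)$ gives
\[
\mathrm{kl}(q,p)\ge2-2\sqrt{qp}-2\sqrt{(1-q)(1-p)}\ge(\sqrt q-\sqrt p)^2.
\]
Take $\sqrt q=\sqrt p\pm\beta/\sqrt n$. If this value falls outside $[0,1]$, the corresponding tail is empty.
\end{proof}

\begin{lemma}[\citealp{kw,zjzj}]\label{lem:design}
For a subkernel $Q$ and a nonempty compact set $\Pi$ of pairs, some mixture $\rho$ on $\Pi$ satisfies $\sum_xd_Q^\pi(x)/d_Q^\rho(x)\le HSAB$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Discard the coordinates $x$ at which $d_Q^\pi(x)=0$ for all $\pi\in\Pi$. The convex hull of $\{d_Q^\pi:\pi\in\Pi\}$ is then compact and contains a strictly positive vector. So $\sum_x\log y(x)$ attains its maximum on this hull at a strictly positive point $y=d_Q^\rho$. The derivative at $y$ in the direction $d_Q^\pi-y$ equals $\sum_x\bigl(d_Q^\pi(x)/y(x)-1\bigr)$ and is at most $0$. The sum has at most $HSAB$ terms, which gives the claim.
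\end{proof}

\end{document}
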